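# A Correlation Threshold for Exchanging Gaussian Sources over MIMO Bidirectional Broadcast Channels with Unknown Noise Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the broadcast phase of bidirectional relaying when the nodes exchange independent white Gaussian sources, one sample per channel use and stream. The relay knows only a finite list of possible noise levels for each node. Uncoded transmission makes one link optimal at all noise levels, and network coding lets two links share a transmission without loss. We ask whether a single code can do both.

Consider a transmit covariance constraint that gives each node one stream. If one of the lists has a single entry, the answer is yes. Otherwise it is yes exactly when the correlation coefficient that the constraint induces between the two received signals is at most an absolute constant $\rho^*$. We prove $0.9395<\rho^*<1$ and leave the exact value open. The lower bound comes from octonion multiplication, and the upper bound from a dimension-free form of Hurwitz's theorem on composition algebras. In particular, on the single-antenna channel no sequence of codes approaches the optimal distortions at two noise levels for each node.

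## I. Introduction

A relay that connects two nodes can serve both with one transmission, because each node knows half of what the relay sends. The capacity region of this bidirectional broadcast channel was found for finite alphabets in [2] and for Gaussian MIMO channels in [1]. Once the transmit covariance matrix $Q$ is fixed, each node obtains the rate it would have if the other were absent.

These codes are designed for known noise levels. A single link needs no such knowledge: sending a Gaussian source uncoded is optimal at all noise levels at once [3]. For two sources the obvious analog scheme is superposition, which costs 3 dB on a single-antenna channel. It is natural to ask for an analog counterpart of XOR coding, which combines two signals without this loss and works at every noise level.

Lossy bidirectional broadcasting over a known channel is studied in [4]. Modulo-lattice and hybrid digital-analog codes [5], [6] exploit side information, are optimal at a design noise level, and degrade gracefully away from it. Multiplying constant-modulus signals at the relay was proposed in [8]. Simultaneous optimality at two noise levels is known to fail under bandwidth expansion [7]. That obstruction is absent here, since uncoded transmission is optimal on each link. We know of no earlier converse for our question beyond the single-link bounds.

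In this paper we answer the question for covariance matrices that give each node one stream. The answer depends on the cross term $H_1QH_2^H$, which does not appear in the capacity region. For several streams of equal gain we give a necessary and a sufficient condition. The obstruction is algebraic. A code that is optimal at two noise levels per node, and gives both nodes the same signal, would yield an approximate composition algebra. Exact composition algebras exist only in dimensions 1, 2, 4 and 8 [9], and related results of Hurwitz and Radon limit orthogonal space-time codes [10]. Here the obstruction survives arbitrary nonlinear encoders, unbounded block length and asymptotically negligible errors.

*Notation:* $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|_*$ is the trace norm. We write $\operatorname{mmse}(F|Z)=\mathbb E|F-\mathbb E[F|Z]|^2$. The symbols $\xi,\xi',\dots$ denote fresh real standard Gaussian noise of the appropriate size. Logarithms are natural.

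## II. Preliminaries

The relay has $N_R$ antennas and node $k$ has $N_k$ antennas. Node $k$ receives
$$y_k=H_kx+n_k,\qquad n_k\sim\mathcal{CN}(0,\sigma_k^2I),\quad k=1,2,$$
with noise independent over time. The variance $\sigma_k^2$ belongs to a finite nonempty set $\mathcal S_k\subset(0,\infty)$. The relay knows $H_k$ and $\mathcal S_k$. Node $k$ also knows $\sigma_k^2$.

**Definition 1.** A matrix $Q\succeq0$ is *matched with $L\ge1$ streams* if, for $k=1,2$, the matrix $H_kQH_k^H$ has rank $L$ and all its nonzero eigenvalues equal some $g_k$. Its *correlation coefficients* $\rho_1,\dots,\rho_L\in[0,1]$ are the $L$ largest singular values of $H_1QH_2^H/\sqrt{g_1g_2}$. Their maximum is $\rho_{\max}$ and their mean is $\bar\rho$.

If the nodes have one antenna each, or if $Q$ has rank one, then $Q$ is matched with $L=1$ whenever both nodes receive a nonzero signal.

The sources deliver $L$ complex samples per channel use. For block length $n$ we write them as independent vectors $A,B\sim\mathcal N(0,I_m)$ with $m=2Ln$. Node 1 knows $A$, node 2 knows $B$, and the relay knows both.

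**Definition 2.** A *code* is a measurable map $f:(A,B)\mapsto(x_1,\dots,x_n)$. Its transmit covariance matrix is $Q_f=\frac1n\sum_i\mathbb E[x_ix_i^H]$, and its distortions are
$$D_1(\sigma_1^2)=\tfrac1m\operatorname{mmse}(B|A,y_1^n),\qquad D_2(\sigma_2^2)=\tfrac1m\operatorname{mmse}(A|B,y_2^n).$$

For matched $Q$ the rates of [1] are $C_k(Q)=L\log(1+g_k/\sigma_k^2)$. By the rate-distortion bound, every code with $Q_f\preceq Q$ has
$$D_k(\sigma^2)\ge D_k^*(\sigma^2):=\frac1{1+g_k/\sigma^2}.\tag{1}$$
Either node alone can attain (1) at all noise levels by uncoded transmission.

**Definition 3.** A matched $Q$ is *robust* if for every $\delta>0$ there is a code, of any block length, with $Q_f\preceq(1+\delta)Q$ and $D_k(\sigma^2)\le D_k^*(\sigma^2)+\delta$ for all $\sigma^2\in\mathcal S_k$, $k=1,2$.

The threshold is the following constant, which does not involve the channel.

**Definition 4.** Let $A,B\sim\mathcal N(0,I_m)$ be independent. A pair of random orthogonal $m\times m$ matrices $U,V$ is *$\epsilon$-admissible* if they are conditionally independent given $(A,B)$ and
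$$I(U;B|A)+I(V;A|B)\le\epsilon m.$$
Let $\rho(\epsilon)$ be the supremum of $\frac1m\mathbb E\langle UB,VA\rangle$ over all $m$ and all such pairs. We put $\rho^*=\lim_{\epsilon\downarrow0}\rho(\epsilon)$.

We now bring the channel to a normal form. Write $H_kQ^{1/2}=\sqrt{g_k}\,\Gamma_k\Psi_k^H$, where $\Gamma_k$ and $\Psi_k$ have $L$ orthonormal columns. By a singular value decomposition we may assume $\Psi_1^H\Psi_2=\operatorname{diag}(\rho_1,\dots,\rho_L)$. Put $\Psi=[\Psi_1\ \Psi_2]$ and $K=\Psi^H\Psi$.

If $Q_f\preceq(1+\delta)Q$, the input lies in the range of $Q$. Node $k$ then equivalently observes $\sqrt{g_k}z_k$ in white noise, where $z_k=\Gamma_k^HH_kx/\sqrt{g_k}$. The time-averaged second moment of $z=(z_1,z_2)$ is at most $(1+\delta)K$. Conversely, every such $z$ is produced by the input $x=Q^{1/2}\Psi K^+z$, which satisfies $Q_f\preceq(1+\delta)Q$. Here $K^+$ is the pseudoinverse.

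Collect $\sqrt2$ times the real and imaginary parts of $z_k$ over the block in $X_k\in\mathbb R^m$. Node $k$ observes $\sqrt t\,X_k+\xi$ with $t=g_k/\sigma_k^2$, and
$$\mathbb E|X_k|^2\le(1+\delta)m,\qquad \mathbb E|X_1-X_2|^2\le2(1+\delta)(1-\bar\rho)m.\tag{2}$$

## III. Correlation Threshold

This section contains the main result and its proof.

**Theorem 1.** *Let $Q$ be matched with $L$ streams.*

1. *If $\mathcal S_1$ or $\mathcal S_2$ has one element, then $Q$ is robust.*
2. *If both sets have at least two elements, then $Q$ is robust if $\rho_{\max}\le\rho^*$, and it is not robust if $\bar\rho>\rho^*$. In particular, for $L=1$ it is robust if and only if $\rho_1\le\rho^*$.*
3. *The threshold satisfies*
$$0.9395<\frac{1225\,\pi}{4096}\le\rho^*<1.$$

### A. Proof of Achievability

*1) Reduction to one real stream.* For $\rho\in\{\rho_1,\dots,\rho_L\}$ it suffices to construct maps $(A,B)\mapsto(X_1,X_2)$, all four vectors being of the same real dimension $m$. They must have the required distortions and satisfy
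$$\frac1m\big(\mathbb E\langle X_k,X_l\rangle\big)_{k,l}\preceq(1+\delta)\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}.\tag{3}$$
Indeed, subtracting the means preserves (3) and the distortions. Independent copies on the real and imaginary parts of each stream, repeated to a common length, then give second moment at most $(1+\delta)K$.

We may also use common randomness. The matrix in (3) and the finitely many distortions are averages over it. By Carathéodory's theorem they are convex combinations of the values of finitely many deterministic maps. Time sharing approximates them arbitrarily well, and the error is absorbed in $\delta$. For $\rho=1$ we have $X_1=X_2$ throughout.

*2) One known noise level.* Suppose node 2 has the single signal-to-noise ratio $t$. Let $m$ be even, and let $J$ rotate each pair of coordinates by the angle $\arccos\rho$. Quantize $A$ at a rate $R<\frac12\log(1+t)$ to an index $W$, with reproduction points of norm at most $\sqrt m$ and distortion close to $e^{-2R}$. Draw an independent Haar orthogonal matrix $O_w$ for each index $w$, and send
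$$X_1=O_WB,\qquad X_2=O_WJB.$$
Then (3) holds with $\delta=0$.

Node 1 knows $W$, undoes the rotation, and attains (1) at every noise level. Node 2 knows $B$. For this node the vectors $O_wJB$ form a random code that is uniform on the sphere of radius $|B|$, and $|B|^2/m\to1$ in probability. It therefore decodes $W$ with vanishing error probability [11]. By the Cauchy–Schwarz inequality, decoding errors add a vanishing distortion. Letting $R\to\frac12\log(1+t)$ proves part 1.

*3) Correlation below the threshold.* Let $\rho\le\rho^*$. We use $\rho^*<1$, which is proved independently in Lemma 4. Choose an $\epsilon$-admissible pair with $\rho':=\frac1m\mathbb E\langle UB,VA\rangle\ge\rho^*-\epsilon$. By taking direct sums of independent copies we may assume that $m$ is large.

The strong functional representation lemma [12, Theorem 1 and (2)] gives common randomness $\omega$, independent of $(A,B)$, such that $U$ is a function of $(A,B,\omega)$ and, in bits,
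$$H(U|A,\omega)\le I(U;B|A)+\log_2\big(I(U;B|A)+1\big)+4.$$
Represent $V$ in the same way with independent common randomness. By conditional independence, the relay generates $(U,V)$ with the correct joint law. It can describe $U$ to node 1 and $V$ to node 2 with total expected length at most $2\epsilon m$ nats.

Use many independent blocks. In each block send $X_1=UB$ and $X_2=VA$. If $\rho'>\rho$, multiply $X_2$ by a common random sign of mean $\rho/\rho'$. With probability tending to one, all descriptions fit into $3\epsilon$ nats per sample. Send them to both nodes with an ordinary channel code for the smallest signal-to-noise ratio. This takes an additional fraction $O(\epsilon)$ of the time, and the source samples of that period are estimated by zero.

Each node undoes its rotations and applies the linear estimator, so its distortion is at most $D_k^*+O(\epsilon)$. The left side of (3) is within $O(\epsilon)$ of $\left(\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right)$, which is positive definite. Hence (3) holds for small $\epsilon$. This proves the direct statement of part 2.

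*4) The octonion code.* Identify $\mathbb R^8$ with the octonions, whose product satisfies $|ab|=|a||b|$. The maps
$$Ub=\frac{A}{|A|}\,b,\qquad Va=a\,\frac{B}{|B|}\tag{4}$$
are orthogonal. They depend only on $A$ and only on $B$ respectively, so the pair is $0$-admissible. Since $\langle UB,VA\rangle=|A||B|$,
$$\rho^*\ge\frac{(\mathbb E|A|)^2}{8}=\frac{\Gamma(9/2)^2}{4\,\Gamma(4)^2}=\frac{1225\,\pi}{4096}.\qquad\blacksquare$$

### B. Proof of Converse

We first show that optimality at two noise levels forces a node's signal to be a rotation of the source it wants (Lemmas 1 and 2). We then show that the two rotated sources cannot nearly coincide (Lemmas 3 and 4).

All arguments run along sequences. The symbol $o(m)$ denotes a quantity whose ratio to $m$ tends to zero, whether or not $m$ grows. We write $F\approx G$ for $\mathbb E|F-G|^2=o(m)$. We use three standard facts.

**(F1)** If $Y=\sqrt uF+\xi$, the I-MMSE relation [13] gives
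$$u\operatorname{mmse}(F|Z,Y)\le2I(F;Y|Z)\le u\operatorname{mmse}(F|Z).$$

**(F2)** If $G$ is standard Gaussian and $W$ is arbitrary, there is a standard Gaussian $G^*$, independent of $W$, with $\mathbb E|G-G^*|^2\le2I(G;W)$. This is Talagrand's transportation inequality [14], applied given $W$.

**(F3)** Let $B$ be standard Gaussian and independent of $A$. Let $Y=rB+\sqrt{1-r^2}\,\xi$ and $I(B;Z|A)<\infty$. Then
$$(1-r^2)\,I(B;Z|A)\le I(B;Z|A,Y).$$
Indeed, the entropy power inequality gives $h(Y|A,Z)\ge r^2h(B|A,Z)+(1-r^2)h(\xi)$. Hence $I(Y;Z|A)\le r^2I(B;Z|A)$, and the chain rule gives the claim.

Adding Gaussian observations to control a conditional covariance is a known device, see for instance [17]. In the first lemma we divide a fixed signal-to-noise ratio between two vectors.

**Lemma 1.** *Let $F\in\mathbb R^p$ and $G\in\mathbb R^m$, $p\ge m$, have finite second moments. Let $Z$ be arbitrary and $c>0$. For $0\le u\le c$ put*
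$$Y_u=(\sqrt uF+\xi,\ \sqrt{c-u}\,G+\xi'),\qquad\phi(u)=2I(F,G;Y_u|Z),$$
*and let hats denote conditional expectations given $(Z,Y_u)$. Then $\phi$ is continuous and concave. For $0<u<c$ it is twice differentiable, with*
$$\phi'(u)=\mathbb E|F-\hat F|^2-\mathbb E|G-\hat G|^2,\tag{5}$$
*and there is a linear isometry $T:\mathbb R^m\to\mathbb R^p$, depending on $(Z,Y_u)$, such that*
$$\mathbb E\big|F-\hat F-T(G-\hat G)\big|^2\le\phi'(u)+2\sqrt{-m\,\phi''(u)}.\tag{6}$$

*Proof.* Continuity follows from (F1), and (5) is the I-MMSE relation. Let $\Sigma$ be the conditional covariance matrix of $(F,G)$ given $(Z,Y_u)$. By [15, Theorem 2], the derivative of $\mathbb E\Sigma_{ii}$ with respect to the signal-to-noise ratio of coordinate $j$ is $-\mathbb E\Sigma_{ij}^2$. We may average this formula over $Z$. Indeed, $F-\hat F=(\hat\xi-\xi)/\sqrt u$, and similarly for $G$, so the moments of $\Sigma$ are bounded locally uniformly in $u$. Thus
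$$-\phi''(u)=\mathbb E\big[|\Sigma_{FF}|^2-2|\Sigma_{FG}|^2+|\Sigma_{GG}|^2\big].$$

Split $\Sigma^{1/2}$ into its first $p$ rows $C_F$ and its last $m$ rows $C_G$. Put $K_F=C_F^TC_F$ and $K_G=C_G^TC_G$. Then
$$\phi'=\mathbb E\operatorname{tr}(K_F-K_G),\qquad-\phi''=\mathbb E|K_F-K_G|^2\ge0.$$
Given $(Z,Y_u)$, the error in (6) is $|C_F-TC_G|^2$. Its minimum over isometries is
$$\operatorname{tr}K_F+\operatorname{tr}K_G-2\|K_F^{1/2}K_G^{1/2}\|_*\le|K_F^{1/2}-K_G^{1/2}|^2\le\|K_F-K_G\|_*,$$
where the last step is the Powers–Størmer inequality [16]. Since $K_G$ has rank at most $m$, the matrix $K_F-K_G$ has at most $m$ negative eigenvalues. Therefore
$$\|K_F-K_G\|_*\le\operatorname{tr}(K_F-K_G)+2\sqrt m\,|K_F-K_G|.$$
Taking expectations proves (6). ∎

**Lemma 2.** *Fix $0<s<t$. Let $X\in\mathbb R^m$ be a function of $(A,B)$ with $\mathbb E|X|^2\le m+o(m)$ and*
$$\operatorname{mmse}(B|A,\sqrt\tau X+\xi)\le\frac m{1+\tau}+o(m)\quad\text{for }\tau\in\{s,t\}.$$
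*Then there is a random orthogonal matrix $U$ with $I(U;B|A)=o(m)$ and $X\approx UB$.*

*Proof. Step 1: a local rotation.* Apply Lemma 1 with $F=X$, $G=B$, $Z=A$ and $c=t$. We have $\phi(0)=m\log(1+t)$. The rate-distortion bound gives $\phi(t)\ge m\log(1+t)-o(m)$. The chain rule and the Gaussian maximum entropy bound give
$$\phi(s)\le m\log(1+s)+m\log\Big(1+\frac{t-s}{1+s}\Big)+o(m)=m\log(1+t)+o(m).$$
So the concave function $\psi=\phi/m-\log(1+t)$ satisfies $\psi(0)=0$, $\psi(s)\le\epsilon$ and $\psi(t)\ge-\epsilon$, with some positive $\epsilon\to0$.

For $0<u\le s$, concavity gives $\psi'(u)\ge-2\epsilon/(t-s)$. Hence $\psi(u)\le O(\epsilon)$ and $\psi'(u)\le\psi(u)/u\le O(\epsilon/u)$. Put $\eta=\epsilon^{1/3}$. By the mean value theorem there is $u\in(\eta,2\eta)$ with $-\psi''(u)=O(\eta)$, and also $\psi'(u)\le O(\eta^2)$.

Fix this $u$ and write the two observations, after scaling, as
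$$Z_0=\sqrt uX+\xi,\qquad Y=rB+\sqrt{1-r^2}\,\xi',\qquad r^2=\frac{t-u}{1+t-u}.$$
By (6) there is an orthogonal matrix $O=O(A,Z_0,Y)$ with
$$X-\hat X\approx O(B-\hat B),\tag{7}$$
where the hats refer to $(A,Z_0,Y)$. Since $u\to0$, (F1) shows that $Z_0$ carries only $o(m)$ information about $B$, given $A$ and any of the noisy observations of $B$ used below.

*Step 2: the rotation hardly depends on $Y$.* Let $Y'$ be a second observation like $Y$, with independent noise. Put $O'=O(A,Z_0,Y')$ and $W=(A,Z_0,Y,Y')$. Write
$$B=\mathbb E[B|Y,Y']+\beta G,\qquad\beta^2=\frac1{1+2(t-u)}.$$
Then $G$ is standard Gaussian and $I(G;W)=I(B;Z_0|A,Y,Y')=o(m)$.

Subtracting the two versions of (7) gives $\beta(O-O')G+w\approx0$, where $w$ is a function of $W$. By (F2) we may replace $G$ by a Gaussian $G^*$ independent of $W$, since $O-O'$ has operator norm at most 2. The second moment then equals $\beta^2\mathbb E|O-O'|^2+\mathbb E|w|^2$, so $O\approx O'$.

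The matrices $O$ and $O'$ are conditionally i.i.d. given $(A,B,Z_0)$. Therefore
$$O\approx M:=\mathbb E[O|A,B,Z_0].$$

*Step 3: the rotation has a short description.* Put $Z_1=M+\xi''$ and $Z=(Z_0,Z_1)$. By (F1),
$$I(B;Z|A,Y)\le o(m)+\tfrac12\operatorname{mmse}(M|A,Z_0,Y)\le o(m)+\tfrac12\mathbb E|M-O|^2=o(m).$$
So (F3) gives $I(B;Z|A)=o(m)$. Again by (F1),
$$\operatorname{mmse}(M|A,Z)\le2I(B;Z_1|A,Z_0)=o(m).$$
Let $U$ be an orthogonal matrix nearest to $\mathbb E[M|A,Z]$. Then $U\approx O$ and $I(U;B|A)=o(m)$. Moreover, $\xi'$ is independent of $(B,X,U)$.

*Step 4: the rotation is global.* The vector
$$R=B-rY=(1-r^2)B-r\sqrt{1-r^2}\,\xi'$$
is $\mathcal N(0,(1-r^2)I)$, and $I(R;A,Y,Z)=I(B;Z|A,Y)=o(m)$. By (F2) we get $UR\approx OR$ and $\mathbb E[R|A,Z_0,Y]\approx0$. The latter means $R\approx B-\hat B$. Using the independence of $\xi'$ and then (7),
$$\begin{aligned}(1-r^2)\,\mathbb E\langle X,UB\rangle&=\mathbb E\langle X,UR\rangle\\&=\mathbb E\langle X-\hat X,O(B-\hat B)\rangle+o(m)\\&=(1-r^2)m+o(m).\end{aligned}$$
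Together with $\mathbb E|X|^2\le m+o(m)$, this gives $X\approx UB$. ∎

Now let $Q$ be robust, and let both lists have at least two elements. Take codes with $\delta\to0$. Lemma 2, applied at each node, gives $X_1\approx UB$ and $X_2\approx VA$. We generate $U$ and $V$ conditionally independently given $(A,B)$, so the pair is $o(1)$-admissible. By (2),
$$2m-2\,\mathbb E\langle UB,VA\rangle=\mathbb E|UB-VA|^2\le2(1-\bar\rho)m+o(m).\tag{8}$$
Hence $\bar\rho\le\rho^*$, which completes part 2.

It remains to prove $\rho^*<1$. Hurwitz's theorem can be derived from identities between contractions of the multiplication tensor [18], [19]. We use an identity of this kind whose error terms do not grow with the dimension.

**Lemma 3.** *There is $\epsilon_0>0$ such that for every $m$ and every linear isometry $T:\mathbb R^m\to\mathbb R^{m\times m}$,*
$$\mathbb E\min_{O\ \mathrm{orthogonal}}|T(A)-O|^2\ge\epsilon_0m,\qquad A\sim\mathcal N(0,I_m).$$

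*Proof.* Suppose instead that $T(A)\approx O(A)$ along a sequence, with $O(A)$ orthogonal.

*Step 1: normalization.* Define $\Lambda_1,\Lambda_2,\Lambda_3$ by
$$a^T\Lambda_1a=|T(a)|^2,\qquad\Lambda_2=\mathbb E\,T(A)^TT(A),\qquad\Lambda_3=\mathbb E\,T(A)T(A)^T.$$
The inequality $\|T^TT-I\|_*\le|T-O|(|T|+|O|)$ gives
$$\mathbb E\|T(A)^TT(A)-I\|_*=o(m),\tag{9}$$
and likewise for $TT^T$. So $\|\Lambda_j-I\|_*=o(m)$ for $j=2,3$.

Let $P_j=\max(I,\Lambda_j)^{-1/2}$, and replace $T$ by $P_3TP_2$. This changes $T(A)$ by $o(m)$ in mean square, because $(\sqrt\lambda-1)^2\le|\lambda-1|$ for each eigenvalue $\lambda$. The new map still satisfies $T(A)\approx O(A)$ and (9). In addition,
$$\Lambda_j\preceq I,\qquad\operatorname{tr}\Lambda_j=m-d,\qquad d=o(m),\qquad j=1,2,3.$$

*Step 2: anticommutation.* Let $A'$ be an independent copy of $A$. Abbreviate $T=T(A)$, $T'=T(A')$, and similarly $O,O'$. Put
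$$S=T^TT'+T'^TT,\qquad S_0=O^TO'+O'^TO.$$
With $A_\pm=(A\pm A')/\sqrt2$ we have $S=T(A_+)^TT(A_+)-T(A_-)^TT(A_-)$. Thus $\mathbb E\|S\|_*=o(m)$ by (9).

Next, $T^TT'-O^TO'=(T-O)^TT'+O^T(T'-O')$. Independence and $\Lambda_3\preceq I$ give $S\approx S_0$. The operator norm of $S_0$ is at most 2, and $\mathbb E|S|^2\le4m$. Hence
$$\mathbb E|S|^2\le2\,\mathbb E\|S\|_*+\mathbb E\,|S||S-S_0|=o(m).$$

*Step 3: symmetry of the three variables.* Let $\mathcal V_1,\mathcal V_2,\mathcal V_3$ be three copies of $\mathbb R^m$, and let $\tau(x_1,x_2,x_3)=x_3^TT(x_1)x_2$. For $x,y$ in two different spaces, define the product $xy=yx$ in the third space by letting $\langle xy,z\rangle$ be the value of $\tau$ on $x,y,z$. Multiplication by an element of one space is self-adjoint on the direct sum of the other two.

Call a random vector $x$ *tame* if $\mathbb E\,xx^T\preceq I$. The second moment of a multilinear function of independent tame vectors is at most its value for standard Gaussian vectors. Since $\Lambda_j\preceq I$, we obtain:

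(a) The product of two independent tame vectors is tame.

(b) If $x$ is tame and independent of $w$, then $\mathbb E|xw|^2\le\mathbb E|w|^2$.

Let $\{i,j,k\}=\{1,2,3\}$. For independent standard Gaussian $x,x'\in\mathcal V_i$ and $y\in\mathcal V_j$, expansion in coordinates gives
$$\mathbb E|x(x'y)+x'(xy)|^2=2\operatorname{tr}\Lambda_k^2+2\theta,\qquad\theta=\sum\tau_{pqr}\,\tau_{pq'r'}\,\tau_{p'qr'}\,\tau_{p'q'r},$$
where the sum runs over all six indices. The number $\theta$ is invariant under permutations of the three slots of $\tau$, so it does not depend on $(i,j,k)$. For $(i,j)=(1,2)$ the left side is $\mathbb E|S|^2$. Also $m-2d\le\operatorname{tr}\Lambda_k^2\le m$. With $\kappa=\mathbb E|S|^2+4d=o(m)$ we conclude:

(c) For all $i\ne j$ and independent tame $x,x'\in\mathcal V_i$ and $y\in\mathcal V_j$, we have $\mathbb E|x(x'y)+x'(xy)|^2\le\kappa$.

*Step 4: a sign contradiction.* Take independent standard Gaussian vectors $a_1,a_2,a_3\in\mathcal V_1$, $b_1,b_2,b_3\in\mathcal V_2$ and $c\in\mathcal V_3$. For a permutation $pqr$ of $123$, put
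$$\Phi_{pqr}=\big\langle b_q(b_pc),\ a_1(a_2(a_3b_r))\big\rangle.$$
By (a) and (c), the $L^2$ norm of $\Phi_{pqr}+\Phi_{qpr}$ is at most $\sqrt\kappa$.

Next put $a_0=b_pc\in\mathcal V_1$. This vector is tame and independent of $a_1,a_2,a_3,b_q,b_r$. By self-adjointness,
$$\Phi_{pqr}=\langle b_q,\,a_0(a_1(a_2(a_3b_r)))\rangle,\qquad\Phi_{prq}=\langle b_q,\,a_3(a_2(a_1(a_0b_r)))\rangle.$$
Reversing four factors takes six adjacent exchanges. By (a)–(c), each exchange changes the sign, up to an error of $L^2$ norm at most $\sqrt\kappa$. So the $L^2$ norm of $\Phi_{pqr}-\Phi_{prq}$ is at most $6\sqrt\kappa$.

Thus $\Phi$ is almost antisymmetric in its first two indices and almost symmetric in its last two. Following the chain
$$\Phi_{123},\ -\Phi_{213},\ -\Phi_{231},\ \Phi_{321},\ \Phi_{312},\ -\Phi_{132},\ -\Phi_{123}$$
gives $2(\mathbb E\Phi_{123}^2)^{1/2}\le21\sqrt\kappa$. Therefore $\mathbb E\Phi_{123}^2=o(m)$.

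On the other hand, let $M,M'\preceq I$ be the second-moment matrices of the two independent arguments of the inner product $\Phi_{123}$. Multiplying a tame $w\in\mathcal V_k$ by an independent standard Gaussian vector gives second moment $\mathbb E\,w^T\Lambda_kw\ge\mathbb E|w|^2-d$. Hence $\operatorname{tr}M\ge m-2d$ and $\operatorname{tr}M'\ge m-3d$. Since $\operatorname{tr}\big((I-M)(I-M')\big)\ge0$,
$$\mathbb E\Phi_{123}^2=\operatorname{tr}(MM')\ge m-5d=m-o(m).$$
This is a contradiction. ∎

**Lemma 4.** $\rho^*<1$.

*Proof.* Suppose $\rho^*=1$. Then there are $o(1)$-admissible pairs with $UB\approx VA$. Put $\Xi=(A,U)$ and $\Theta=(B,V)$. The independence assumptions and the chain rule give
$$I(\Xi;\Theta)=I(U;B|A)+I(V;A|B)=o(m).$$
We show that $U$ is close to a linear function of $A$.

Apply Lemma 1 with $F=U\in\mathbb R^{m\times m}$, $G=A$ and $Z=\Theta$. The value of $c$ is chosen below. Let $\Xi'=(A',U')$ be a conditionally independent copy of $\Xi$ given $(\Theta,Y_u)$. Since $Y_u$ is generated from $\Xi$ alone,
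$$I(\Theta;\Xi,\Xi')\le I(\Theta;\Xi,Y_u)+I(\Theta;\Xi'|Y_u)\le2I(\Theta;\Xi)=o(m).$$
By (F2) there is a standard Gaussian $B^*\approx B$ that is independent of $(U,U')$. We also have $U'B\approx VA'$, and therefore
$$(U-U')B^*\approx(U-U')B\approx V(A-A').$$
Taking second moments gives $\mathbb E|U-U'|^2=\mathbb E|A-A'|^2+o(m)$. None of these error bounds depends on $c$ or $u$. By (5) there is thus a positive $\epsilon\to0$ with $|\phi'(u)|\le\epsilon m$ for all $0<u<c$ and all $c$.

Choose $c=\sqrt\epsilon$. The mean value theorem on $[c/3,2c/3]$ gives a $u$ with $-\phi''(u)\le6\sqrt\epsilon\,m$. By (6),
$$U-\hat U\approx T(A-\hat A)$$
for a linear isometry $T$ that depends on $(\Theta,Y_u)$.

By (F1), $I(A;\Theta,Y_u)\le I(\Xi;\Theta)+cm/2=o(m)$. So (F2) gives a standard Gaussian $A^*\approx A$ independent of $(\Theta,Y_u)$, and in particular $\hat A\approx0$. Now (5) gives $\mathbb E|U-\hat U|^2=m-o(m)$. Since $|U|^2=m$, it follows that $\hat U\approx0$.

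Hence $U\approx T(A^*)$, where $T$ is independent of $A^*$. Lemma 3, applied to each realization of $T$, gives $\mathbb E|U-T(A^*)|^2\ge\epsilon_0m$. This contradiction proves the lemma and completes the proof of Theorem 1. ∎

## IV. Discussion

On a single-antenna channel the correlation coefficient is 1. By Theorem 1, the relay can then serve one node optimally at any finite list of noise levels and the other node at one level. It cannot serve both optimally at two levels each, however close these levels are. The same holds for every matched $Q$ with $L=N_R$, since all its correlation coefficients equal 1.

Under a sum power constraint the relay is free to choose $Q$. For single-antenna nodes this freedom does not help at the Pareto optimal points of the capacity region of [1]. Which matrices $Q$ give such points does not depend on the noise levels.

**Corollary 1.** *Let $N_1=N_2=1$ and $H_k=h_k^H\ne0$, and let both lists have at least two elements. Let $Q$ give a Pareto optimal rate pair under $\operatorname{tr}Q\le P$, where $P>0$, and put $g_k=h_k^HQh_k$. Codes with $\operatorname{tr}Q_f\le P+o(1)$ can approach the distortions (1) at all listed noise levels if and only if $h_1^Hh_2=0$.*

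*Proof.* For orthogonal channels, uncoded superposition along $h_1$ and $h_2$ attains (1) with power $\sum_kg_k/|h_k|^2\le P$.

Let $h_1^Hh_2\ne0$. Then $g_1,g_2>0$, since otherwise beamforming along one channel would dominate $Q$. Suppose the codes exist, and pass to a subsequence with $Q_f\to Q'$. The single-link bounds give $h_k^HQ'h_k\ge g_k$, and Pareto optimality forces equality.

We claim that $Q'$ has correlation coefficient 1; compare the optimality of beamforming in [20]. This is clear for parallel channels. Otherwise put $H=[h_1\ h_2]^H$. The least power that produces a received covariance matrix $S\succeq0$ is $\operatorname{tr}((HH^H)^{-1}S)$, and $(HH^H)^{-1}$ is not diagonal. If $S=HQ'H^H$ were nonsingular, a small change of its off-diagonal entry would save power. Scaling up would then increase both gains, which is impossible.

After a phase rotation, the signals $h_k^Hx/\sqrt{g_k}$ therefore satisfy $\mathbb E|X_k|^2=m+o(m)$ and $X_1\approx X_2$. Lemma 2 and (8) give $\rho^*=1$, contrary to Lemma 4. ∎

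The unavoidable loss is nevertheless small. For octonions $A,B$ and $J$ as in Section III-A, send
$$X_1=AB/\sqrt6,\qquad X_2=JX_1.$$
This satisfies (3) with the factor $4/3$ in place of $1+\delta$. Node 1 sees a known rotation of $B$ with power gain $1/\zeta$, where $\zeta=6/|A|^2$ has mean 1. By Jensen's inequality its distortion is at most
$$\mathbb E\frac{\zeta}{\zeta+t}\le\frac1{1+t}\qquad\text{for every }t>0,$$
and the same holds at node 2. So for every matched $Q$, covariance $\frac43Q$ suffices to reach the distortions (1) at all noise levels. When $\bar\rho>\rho^*$ and both lists have at least two elements, the power penalty is therefore strictly positive and at most 1.25 dB. Superposition needs 3 dB at correlation 1.

When $\rho_{\max}\le1225\pi/4096$, the code (4), with a sign pattern on $X_2$ that sets the correlation, needs no descriptions of the rotations. It does not depend on the noise levels, and it operates on eight real samples at a time.

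## V. Conclusion

We studied the exchange of white Gaussian sources at matched bandwidth over the Gaussian MIMO bidirectional broadcast channel when both noise levels are uncertain. For one stream per node, both links can be optimal at all listed levels exactly when the correlation coefficient is at most a constant $\rho^*<1$. For several streams of equal gain, our necessary and sufficient conditions agree when the correlation coefficients are equal. Streams of unequal gain are not covered. We have not determined $\rho^*$, and our proof gives no useful numerical estimate of $1-\rho^*$ from below. It is open whether the octonions are extremal, that is, whether $\rho^*=1225\pi/4096$.
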